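# Sharp Step Sizes for a Parallel Scheme for Systems of Variational Inequalities and Equilibrium Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the steps in the parallel viscosity scheme of Kumam and Jaiboon (2010) can be lengthened when the weights, steps, and relaxation are constant. Consider a consistent system of mixed variational inequalities with $\beta_j$-inverse-strongly monotone mappings, weights $\alpha_j$, steps $t_j\beta_j$ with $t_j\ge2$, and relaxation $\theta\in(0,1)$. The scheme converges strongly to the intended solution for all admissible data if and only if $\theta\sum\alpha_jt_j<2$ and the form $\sum\alpha_j(4-t_j)s_j^2$ is nonnegative on the hyperplane $\sum\alpha_js_j=0$. Thus, with suitable relaxation, one inequality tolerates arbitrarily long steps, whereas for two or more the largest common value of the $t_j$ is exactly $4$. An equilibrium step requires $t_j<4$ and enters the first condition through $4/(4-t_j)$ in place of $t_j$. This is also sharp, apart from the case of equality in that condition.

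## 1. Introduction

Throughout, $H$ is a real Hilbert space and $E\subseteq H$ is nonempty, closed, and convex. We write $F(T)$ for the fixed point set of $T$ and $P_E$ for the metric projection. For a proper, convex, lower semicontinuous function $g$, we put $\operatorname{prox}_g=(I+\partial g)^{-1}$.

**Definition 1.1.** Let $\beta>0$. A mapping $B:H\to H$ is *$\beta$-inverse-strongly monotone* if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2,\quad\forall x,y\in H. \tag{1.1}$$
It is *firmly nonexpansive* if this holds with $\beta=1$.

Given $\Phi:E\times E\to\mathbb R$ and a convex function $\varphi$, the *generalized mixed equilibrium problem* asks for $x\in E$ with
$$\Phi(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0,\quad\forall y\in E. \tag{1.2}$$
Under the hypotheses of Lemma 2.1, its solutions are the fixed points of $J^\Phi_\lambda(I-\lambda B)$ for any $\lambda>0$, where $J_\lambda^\Phi$ is a firmly nonexpansive resolvent.

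*Special cases*

(1) For $\Phi=0$, problem (1.2) is a *mixed variational inequality*, and $J^\Phi_\lambda$ is a proximal mapping.

(2) For $\Phi=0$ and $\varphi=0$, it is a *variational inequality*, and $J_\lambda^\Phi=P_E$.

**Definition 1.2.** We consider three types of mappings $T:H\to H$, each with a *normalized step* $t$. Below, $B$ is $\beta$-inverse-strongly monotone.

- (N) $T$ is nonexpansive, and $t=2$.
- (P) $T=\operatorname{prox}_g(I-\lambda B)$, and $t=\lambda/\beta\ge2$.
- (R) $T=J(I-\lambda B)$ with $J:H\to H$ firmly nonexpansive, and $t=\lambda/\beta>0$.

A *system* is a family $T_1,\dots,T_m$ of such mappings with $\Theta:=\bigcap_jF(T_j)\ne\emptyset$. The constraint sets may depend on $j$, as in Censor et al. [4].

Building on Qin and Kang [2], Kumam and Jaiboon [1] studied a scheme which, for constant parameters, reads
$$x_{n+1}=\epsilon_n\gamma f(x_n)+(1-\theta)x_n+(\theta I-\epsilon_nA)Qx_n,\qquad Q=\sum_{j=1}^m\alpha_jT_j. \tag{1.3}$$
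Here $\theta\in(0,1)$, $\alpha_j>0$, and $\sum\alpha_j=1$. We call the remaining data *admissible* if

- $A$ is bounded and linear, with $\langle Ax,x\rangle\ge\overline\gamma\|x\|^2$ for all $x$;
- $f$ is a contraction with coefficient $L$, and $\gamma>0$ satisfies $\gamma L<\overline\gamma$;
- $\epsilon_n\in(0,1)$, $\epsilon_n\to0$, and $\sum\epsilon_n=\infty$.

Their system consists of the five mappings
$$T_1=kI+(1-k)S,\qquad T_j=P_E(I-\lambda_jB_j)\ \ (j=2,3),\qquad T_j=J^{\Phi_j}_{\lambda_j}(I-\lambda_jB_j)\ \ (j=4,5), \tag{1.4}$$
where $S:E\to E$ is a $k$-strict pseudocontraction, so that $T_1$ is nonexpansive. For $t_2,t_3\le2$ and $t_4,t_5<2$, their Theorem 3.1 gives strong convergence to the unique $q\in\Theta$ satisfying
$$\langle(A-\gamma f)q,x-q\rangle\ge0,\quad\forall x\in\Theta. \tag{1.5}$$
The step restrictions make every $T_j$ nonexpansive, and a lemma of Bruck [3] then yields $F(Q)=\Theta$.

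The iterates of (1.3) need not stay in $E$, so we take all mappings to be defined on $H$. This is no restriction. The Kirszbraun–Valentine theorem, applied to $f$ and to $I-2\beta_jB_j$, extends these mappings with the same constants, and $T_1$ can be replaced by $T_1P_E$. The solution sets do not change.

Longer steps have since been studied for forward-backward methods. Abbas and Attouch [6] allowed $t<4$ in continuous time. Latafat and Patrinos [7] and Giselsson [8] obtained this range for the discrete method, with relaxation $\theta<2-t/2$. Extending the calculus of averaged mappings [5], Bartz, Dao, and Phan [9] developed conical averagedness, which also handles convex combinations. It shows that $(1-\theta)I+\theta Q$ is averaged if
$$t_j<4\ \text{ for all }j,\qquad\theta\sum_j\frac{4\alpha_j}{4-t_j}<2. \tag{1.6}$$
This is the largest region for systems that we know of in the literature. For a single problem, Fukushima [10] combined arbitrary projection steps with a line search in the strongly monotone case, and Salzo [11] obtained the condition $\theta t<2$ when $B$ is a gradient. Sharp thresholds for other splitting methods appear in [13, 14].

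Systems face an obstruction that no relaxation can remove.

**Example 1.3.** Let $E=\{u\in\mathbb R^2:2|u_2|\le u_1\}$ and $\psi_\pm(u)=(u_1\pm3u_2)^2/20$. Both gradients are $1$-inverse-strongly monotone, and the origin is the only minimizer of either function on $E$. At $u=(1,0)$,
$$P_E\big(u-5\nabla\psi_\pm(u)\big)=P_E\big(\tfrac12,\mp\tfrac32\big)=\big(1,\mp\tfrac12\big).$$
So the average of the two steps fixes $u$, which solves neither problem.

In this paper we locate this obstruction exactly and prove convergence up to and including it. Put $c_j=1-t_j/4$. Let $\tau_j=t_j$ for types (N) and (P), and let $\tau_j=4/(4-t_j)$ for type (R) with $t_j<4$. Write $\overline\tau=\sum\alpha_j\tau_j$. Our conditions are:

- (D1) $\sum\alpha_jc_js_j^2\ge0$ for all $s\in\mathbb R^m$ with $\sum\alpha_js_j=0$;
- (D2) $t_j<4$ for every mapping of type (R);
- (D3) $\theta\overline\tau<2$.

Theorem 3.1 proves convergence under (D1)–(D3), and Theorems 3.2 and 3.3 give matching counterexamples. Since $4/(4-t)-t=(t-2)^2/(4-t)$, condition (D3) improves (1.6) whenever a step of type (P) lies in $(2,4)$. Moreover, all such steps may equal $4$, and a single one may be longer. The forward mappings need not be gradients.

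We do not decide the case $\theta\overline\tau=2$ when type (R) is present. A proximal step with $t<2$ is covered as a mapping of type (R), but we do not claim that (D3) is optimal for it. Unlike [1], we keep the weights, steps, and relaxation constant.

Our proof controls the iterates, their differences, and a running average of the proximal points together. This is a multiplier argument in the sense of Zames and Falb [15], a technique applied to optimization methods by Lessard, Recht, and Packard [16]. The gap term in Lemma 2.5 is akin to the Lyapunov functions in [10, 17]. Testing sharpness on complex multiplications is a standard device; see [12].

## 2. Preliminaries

For any sequence we write $\Delta s_n=s_{n+1}-s_n$. The letter $C$ denotes positive constants independent of $n$.

**Lemma 2.1** (see [1, Lemma 2.10]). *Let $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$ on $E$. Let $\Phi$ be weakly upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. Let $\varphi$ be proper, convex, and lower semicontinuous on $E$. For $x\in H$ and $\lambda>0$, consider*
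$$\Phi(z,y)+\varphi(y)-\varphi(z)+\frac1\lambda\langle y-z,z-x\rangle\ge0,\quad\forall y\in E. \tag{2.1}$$
*Suppose that, for each $x$ and $\lambda$, some $y\in E$ makes the left side negative for all $z\in E$ outside a bounded set. Then (2.1) has a unique solution $z=J^\Phi_\lambda x\in E$, and $J^\Phi_\lambda$ is firmly nonexpansive.*

**Lemma 2.2** (Opial; see [18]). *Let $\Theta\subseteq H$ be nonempty. If $\|x_n-p\|$ converges for each $p\in\Theta$ and every weak sequential cluster point of $\{x_n\}$ lies in $\Theta$, then $\{x_n\}$ converges weakly to a point of $\Theta$.*

Each of the three types has the form $J(I-\lambda B)$; for type (N), take $J=I$ and $\lambda B=I-T$. The next lemma contains the known estimate behind (1.6).

**Lemma 2.3.** *Let $T=J(I-\lambda B)$ have normalized step $t$, and let $c=1-t/4$. For $x,x'\in H$, put*
$$u=x-x',\quad y=Tx-Tx',\quad b=\lambda(Bx-Bx'),\quad d=u-y,\quad w=d-b.$$
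*Then*
$$\langle d,u\rangle-c\|d\|^2=\Big(\langle b,u\rangle-\frac{\|b\|^2}t\Big)+\langle w,y\rangle+\frac1t\Big\|b-\frac t2d\Big\|^2, \tag{2.2}$$
*and the three terms on the right are nonnegative. Moreover, $T$ is $(1+t)$-Lipschitz, $F(T)$ is closed and convex, and $x_n\rightharpoonup x$ together with $x_n-Tx_n\to0$ implies $x\in F(T)$.*

*Proof.* Expansion gives (2.2). The signs and the Lipschitz bound follow from (1.1) for $B$ and for $J$.

By standard facts [18], $J=(I+M)^{-1}$ with $M$ maximal monotone, and $M+\lambda B$ is maximal monotone. Its zero set is $F(T)$, which is therefore closed and convex. For the last assertion, $y_n=Tx_n$ converges weakly to $x$, and the vectors
$$x_n-y_n-\lambda(Bx_n-By_n)\in(M+\lambda B)y_n$$
tend to zero strongly. Maximal monotonicity gives $0\in(M+\lambda B)x$. □

For $e=(e_1,\dots,e_m)\in H^m$, put $\Omega(e)=\sum\alpha_jc_j\|e_j\|^2$. Taking coordinates in an orthonormal basis, we see that (D1) implies $\Omega(e)\ge0$ whenever $\sum\alpha_je_j=0$.

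**Lemma 2.4.** *Condition (D1) holds if and only if one of the following holds:*

(i) *$t_j\le4$ for all $j$;*

(ii) *one $t_k$ exceeds $4$, all the others are less than $4$, and $\sum_j\alpha_j/(4-t_j)\le0$.*

*Proof.* The cases $m=1$ and $\min c_j\ge0$ are clear. Let $m\ge2$ and $c_k<0$. If $c_l\le0$ for some $l\ne k$, then a nonzero vector of the hyperplane supported on $\{k,l\}$ violates (D1).

Otherwise, put $\Sigma=\sum_{j\ne k}\alpha_j/c_j$. On the hyperplane, the Cauchy–Schwarz inequality gives
$$\Omega(s)\ge\big(\alpha_kc_k+\alpha_k^2/\Sigma\big)s_k^2,$$
with equality at
$$s_k=\Sigma/\alpha_k,\qquad s_j=-1/c_j\quad(j\ne k). \tag{2.3}$$
Thus (D1) is equivalent to $\Sigma+\alpha_k/c_k\le0$. □

To a mapping with constants $\tau$ and $c$ we attach the form
$$\mathcal L(x,d,e)=\langle d,x\rangle-\frac1\tau\|d\|^2+\Big(\frac1\tau-c\Big)\|e\|^2. \tag{2.4}$$
The following lemma is our main tool. It holds along an arbitrary sequence.

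**Lemma 2.5.** *Let $T$ be of type (P), with $t>2$ and $T0=0$. Let $a>1$, $\ell=at/2$, and $K\ge2\ell(\ell-1)$. Given $\{x_n\}\subset H$, put*
$$v_n=\Delta x_n,\qquad d_n=x_n-Tx_n,\qquad e_n=d_n+\ell v_n.$$
*Then there are numbers $W_n,R_n\ge0$ such that*
$$\mathcal L(x_n,d_n,e_n)+K\mathcal L(v_n,\Delta d_n,\Delta e_n)\ge\Delta W_n+R_n \tag{2.5}$$
*and, with $R_n'=R_n+\|v_n\|^2$,*
$$\|\Delta e_n\|^2\le CR_n,\qquad W_n+\|d_n\|^2\le C\Big(R_n'+\|x_n\|\sqrt{R_n'}\Big). \tag{2.6}$$

*Proof.* Replace $B$ by $B-B0$ and $g$ by $g-g(0)+\langle\lambda B0,\cdot\rangle$. This leaves $T$ unchanged. Since $T0=0$, we now have $B0=0$ and $g\ge g(0)=0$. Put
$$y_n=Tx_n,\qquad b_n=\lambda Bx_n,\qquad w_n=d_n-b_n\in\partial g(y_n).$$
Define a running average in $\operatorname{dom}g$, and the deviation from it, by
$$z_1=y_1,\qquad z_{n+1}=z_n+\frac1\ell(y_n-z_n),\qquad r_n=x_n-z_n.$$
Let $\kappa=t/2-1>0$ and $\omega=(\ell-a)/(\ell-1)\in(0,1)$. Then
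$$e_n=r_n+\ell\Delta r_n,\qquad\frac2t(y_n+\kappa z_n)=(1-\omega)y_n+\omega z_{n+1}. \tag{2.7}$$

We have $\tau=t$ and $1/t-c=\kappa^2/t$. For any vectors with $d=b+w$, $y=x-d$, and $r=x-z$,
$$\mathcal L(x,d,e)=\Big(\langle b,x\rangle-\frac{\|b\|^2}t\Big)+\frac2t\langle w,y+\kappa z\rangle+\frac1t\|w+\kappa r\|^2+\frac{\kappa^2}t\big(\|e\|^2-\|r\|^2\big). \tag{2.8}$$
To check this, expand $\|w+\kappa r\|^2$ and use $y+\kappa z+\kappa r=(t/2)x-d$. We apply (2.8) both to the vectors with index $n$ and to their differences. By (2.7),
$$\begin{aligned}
\|e_n\|^2-\|r_n\|^2&=\ell\,\Delta\big(\|r_n\|^2\big)+\ell(\ell-1)\|\Delta r_n\|^2,\\
\|\Delta e_n\|^2-\|\Delta r_n\|^2&=\ell\,\Delta\big(\|\Delta r_n\|^2\big)+\ell(\ell-1)\|\Delta^2r_n\|^2.
\end{aligned} \tag{2.9}$$

It remains to treat the terms that pair $w$ with $z$. The function
$$D_n(u)=g(u)-g(y_n)-\langle w_n,u-y_n\rangle$$
is convex and nonnegative, and it vanishes at $y_n$. Put $\Gamma_n=D_n(z_{n+1})$. Direct substitution gives
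$$\begin{aligned}
\langle w_n,z_{n+1}\rangle&=g(z_{n+1})+D_n(0)-\Gamma_n\ge-\Gamma_n,\\
\ell\langle\Delta w_n,\Delta z_{n+1}\rangle&=\langle w_{n+1}-w_n,y_{n+1}-z_{n+1}\rangle=D_{n+1}(z_{n+1})+D_n(y_{n+1})-\Gamma_n.
\end{aligned}$$
By convexity, $\Gamma_{n+1}\le(1-1/\ell)D_{n+1}(z_{n+1})$. Hence
$$\langle\Delta w_n,\Delta z_{n+1}\rangle\ge\frac{\Gamma_{n+1}}{\ell-1}-\frac{\Gamma_n}\ell=\frac{\Delta\Gamma_n}{\ell-1}+\frac{\Gamma_n}{\ell(\ell-1)}.$$
The choice of $K$ now yields
$$\langle w_n,z_{n+1}\rangle+K\langle\Delta w_n,\Delta z_{n+1}\rangle\ge\frac K{\ell-1}\Delta\Gamma_n+\Gamma_n. \tag{2.10}$$

Combine (2.7)–(2.10), and discard the nonnegative terms $\langle\Delta b_n,v_n\rangle-\|\Delta b_n\|^2/t$, $\langle\Delta w_n,\Delta y_n\rangle$, and $\|\Delta w_n+\kappa\Delta r_n\|^2$. We obtain (2.5) with
$$\begin{aligned}
W_n={}&\frac{\kappa^2\ell}t\big(\|r_n\|^2+K\|\Delta r_n\|^2\big)+\frac{\omega K}{\ell-1}\Gamma_n,\\
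R_n={}&\Big(\langle b_n,x_n\rangle-\frac{\|b_n\|^2}t\Big)+(1-\omega)\langle w_n,y_n\rangle+\omega\Gamma_n+\frac1t\|w_n+\kappa r_n\|^2\\
&+\frac{\kappa^2\ell(\ell-1)}t\big(\|\Delta r_n\|^2+K\|\Delta^2r_n\|^2\big).
\end{aligned}$$
Every summand is nonnegative. Since $\Delta e_n=\Delta r_n+\ell\Delta^2r_n$, the first bound in (2.6) follows.

For the second bound, (2.7) gives $d_n-r_n=\ell(\Delta r_n-v_n)$, so $\|d_n-r_n\|^2\le CR_n'$. Therefore $W_n\le C(\|d_n\|^2+R_n')$, and the vector $\chi_n=w_n+\kappa d_n$ satisfies $\|\chi_n\|^2\le CR'_n$. Substituting $w_n=\chi_n-\kappa d_n$ and $b_n=(t/2)d_n-\chi_n$, we find
$$\frac{\kappa t}4\|d_n\|^2=\kappa\Big(\langle b_n,x_n\rangle-\frac{\|b_n\|^2}t\Big)+\frac t2\langle w_n,y_n\rangle-\langle\chi_n,y_n\rangle+\frac\kappa t\|\chi_n\|^2.$$
As $\|y_n\|\le(1+t)\|x_n\|$, the right side is at most $C(R_n'+\|x_n\|\sqrt{R_n'})$. □

For the examples, identify $\mathbb R^2$ with $\mathbb C$, so that $\langle u,u'\rangle=\operatorname{Re}(u\overline{u'})$. Multiplication by $b$ is $(1/t)$-inverse-strongly monotone exactly when $\operatorname{Re}b\ge|b|^2/t$.

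**Lemma 2.6.** *Fix a type and a normalized step $t$. Let $s,\sigma\in\mathbb R$ satisfy $\sigma>(1-t/4)s^2$. For all sufficiently small $\delta>0$, there is a real-linear mapping $T:\mathbb C\to\mathbb C$ of that type and step with*
$$T(1)=y:=1-\delta^2\sigma-\mathrm i\delta s. \tag{2.11}$$
*For types (N) and (R), $T$ is multiplication by $y$.*

*Proof.* Put
$$\xi=\delta(1-t/2)s,\qquad b=1-(1+\mathrm i\xi)y. \tag{2.12}$$
Then $\operatorname{Re}b=\delta^2\big(\sigma-(1-t/2)s^2\big)$ and $\operatorname{Im}b=\delta ts/2+O(\delta^3)$. Thus, for small $\delta$,
$$\operatorname{Re}b-\frac{|b|^2}t=\delta^2\big(\sigma-(1-t/4)s^2\big)+O(\delta^4)>0.$$

For type (N), we have $t=2$ and $b=1-y$, so this inequality says that $|y|<1$.

For type (R), take $\lambda Bu=bu$ and $Ju=u/(1+\mathrm i\xi)$. This $J$ is the equilibrium resolvent for $E=\mathbb C$, $\varphi=0$, and
$$\Phi(u,u')=\lambda^{-1}\langle\mathrm i\xi u,u'-u\rangle. \tag{2.13}$$
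This bifunction satisfies the hypotheses of Lemma 2.1 on every closed convex set containing $0$; for the last hypothesis, use the test point $0$.

For type (P), take $\lambda Bu=\langle b,u\rangle b/\operatorname{Re}b$. This operator is symmetric and positive semidefinite, with norm $|b|^2/\operatorname{Re}b<t$, so it is $(1/t)$-inverse-strongly monotone. Let $J$ be the projection onto the line $\mathbb Ry$. Then $T(1)=J(1-b)=J(y+\mathrm i\xi y)=y$. □

## 3. Main Results

We first prove convergence under (D1)–(D3), and then show that these conditions cannot be relaxed.

**Theorem 3.1.** *Let $T_1,\dots,T_m$ be a system in a real Hilbert space $H$, and suppose that (D1)–(D3) hold. Let $\{x_n\}$ be generated by (1.3) from any $x_1\in H$.*

(a) *For admissible data, $\{x_n\}$ converges strongly to the solution $q\in\Theta$ of (1.5).*

(b) *If instead $\epsilon_n=0$ for all $n$, then $\{x_n\}$ converges weakly to a point of $\Theta$.*

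*Proof.* Put $d_{j,n}=x_n-T_jx_n$, $\rho_n=\max_j\|d_{j,n}\|$, and $v_n=\Delta x_n$. Then (1.3) becomes
$$v_n=-\theta\sum_j\alpha_jd_{j,n}+h_n,\qquad h_n=\epsilon_n\big(\gamma f(x_n)-AQx_n\big). \tag{3.1}$$
The argument has four steps.

*Step 1.* Fix $p\in\Theta$ and put $X_n=\|x_n-p\|$. We claim that there are numbers $Z_n,U_n\ge0$ and constants $\eta,C_0>0$ such that
$$\Delta(X_n^2+Z_n)+\eta U_n\le2\langle h_n,x_n-p\rangle+C_0\big(\|h_n\|\rho_n+\|h_n\|^2+\|h_{n+1}\|^2\big), \tag{3.2}$$
$$Z_n+\rho_n^2\le C\big(U_n+X_n\sqrt{U_n}+X_n\|h_n\|\big). \tag{3.3}$$

This step uses only the first relation in (3.1), so we may translate and assume $p=0$. Let $\Lambda$ be the set of indices of type (P) with $t_j>2$. For $j\notin\Lambda$ we have $c_j=1/\tau_j>0$. By (D3), $a:=2/(\theta\overline\tau)>1$. Put
$$\ell_j=a\tau_j/2,\qquad e_{j,n}=d_{j,n}+\ell_jv_n,\qquad e_n=(e_{1,n},\dots,e_{m,n}).$$
Choose $K\ge1$ with $K\ge2\ell_j(\ell_j-1)$ for all $j\in\Lambda$. By (3.1) and the choice of $a$,
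$$\sum_j\alpha_je_{j,n}=h_n/\theta. \tag{3.4}$$

Let $\mathcal L_j$ be the form (2.4) for $T_j$. Expanding $\|e_{j,n}\|^2-\|d_{j,n}\|^2$, we get
$$\mathcal L_j(x_n,d_{j,n},e_{j,n})=\langle d_{j,n},x_n+av_n\rangle+\frac{a^2\tau_j}4\|v_n\|^2-c_j\|e_{j,n}\|^2.$$
Sum over $j$ using (3.1), and do the same for the differences. This gives
$$\begin{aligned}
2\theta\sum_j\alpha_j\mathcal L_j(x_n,d_{j,n},e_{j,n})&=2\langle h_n,x_n+av_n\rangle-\Delta(X_n^2)-(a-1)\|v_n\|^2-2\theta\,\Omega(e_n),\\
2\theta\sum_j\alpha_j\mathcal L_j(v_n,\Delta d_{j,n},\Delta e_{j,n})&=2\langle\Delta h_n,v_n+a\Delta v_n\rangle-\Delta(\|v_n\|^2)-(a-1)\|\Delta v_n\|^2-2\theta\,\Omega(\Delta e_n).
\end{aligned} \tag{3.5}$$

For $j\notin\Lambda$, both values of $\mathcal L_j$ in (3.5) are nonnegative by Lemma 2.3. For $j\in\Lambda$, Lemma 2.5 supplies $W_{j,n}$ and $R_{j,n}$. Define
$$Z_n=K\|v_n\|^2+2\theta\sum_{j\in\Lambda}\alpha_jW_{j,n},\qquad U_n=\|v_n\|^2+\|\Delta v_n\|^2+\sum_{j\in\Lambda}R_{j,n},$$
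and let $2\eta=\min\{a-1,\,2\theta\min_j\alpha_j\}$. Adding $K$ times the second line of (3.5) to the first, we obtain
$$\Delta(X_n^2+Z_n)+2\eta U_n\le2\langle h_n,x_n\rangle+C\big(\|h_n\|+\|\Delta h_n\|\big)\sqrt{U_n}-2\theta\big(\Omega(e_n)+K\Omega(\Delta e_n)\big). \tag{3.6}$$

If $\Lambda$ is empty, then $\Omega\ge0$. Otherwise fix $k\in\Lambda$. By (3.4), subtracting $h_n/(\theta\alpha_k)$ from the $k$th entry of $e_n$ produces a vector with weighted sum zero. Applying (D1) to this vector, and arguing likewise for $\Delta e_n$, we get
$$-\Omega(e_n)\le C\|h_n\|\big(\|e_{k,n}\|+\|h_n\|\big),\qquad-\Omega(\Delta e_n)\le C\|\Delta h_n\|\big(\|\Delta e_{k,n}\|+\|\Delta h_n\|\big).$$
Here $\|e_{k,n}\|\le\rho_n+C\sqrt{U_n}$, and $\|\Delta e_{k,n}\|\le C\sqrt{U_n}$ by (2.6). In both cases, (3.2) follows from (3.6) and Young's inequality.

By (2.6), the right side of (3.3) bounds $Z_n$, and it bounds $\|d_{j,n}\|^2$ for $j\in\Lambda$. Lemma 2.3 and (3.1) also give
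$$\sum_j\alpha_jc_j\|d_{j,n}\|^2\le\sum_j\alpha_j\langle d_{j,n},x_n\rangle\le\theta^{-1}X_n\big(\|h_n\|+\|v_n\|\big).$$
Since $c_j>0$ for $j\notin\Lambda$, this bounds the remaining residuals and proves (3.3).

*Step 2.* We claim that (b) holds.

Here $h_n=0$. For each $p\in\Theta$, inequality (3.2) shows that $X_n^2+Z_n$ is nonincreasing and that $\sum U_n<\infty$. By (3.3), $Z_n\to0$ and $\rho_n\to0$. Hence $\|x_n-p\|$ converges, and Lemma 2.3 places all weak cluster points in $\Theta$. Lemma 2.2 gives (b).

*Step 3.* We claim that $\{x_n\}$ is bounded in case (a).

The mapping $G=A-\gamma f$ is Lipschitz and strongly monotone with modulus $\nu=\overline\gamma-\gamma L$. Since $\Theta$ is closed and convex, (1.5) has a unique solution $q$. Take $p=q$ in Step 1. From $h_n=\epsilon_n\big(-Gx_n+A(x_n-Qx_n)\big)$ we obtain
$$\|h_n\|\le C\epsilon_n(1+X_n),\qquad\langle h_n,x_n-q\rangle\le\epsilon_n\big(-\nu X_n^2+\langle Gq,q-x_n\rangle+\|A\|\rho_nX_n\big). \tag{3.7}$$

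Call a real sequence $\{\Xi_n\}$ *negligible* if for every $\delta>0$ there is $C_\delta>0$ with
$$\Xi_n\le\delta(1+X_n^2)+C_\delta U_n\quad\text{for all large }n.$$
Sums and positive multiples of negligible sequences are negligible, and so is $\epsilon_n(1+X_n^2)$. By (3.3), (3.7), and Young's inequality, $Z_n$ and $\rho_n^2$ are negligible. So is $(1+X_n)\rho_n$, which is at most $\delta(1+X_n^2)+\rho_n^2/(2\delta)$ for every $\delta>0$.

Put $Y_n=X_n^2+Z_n-C_0\|h_n\|^2$. Then
$$X_n^2-C\epsilon_n^2(1+X_n^2)\le Y_n\le X_n^2+Z_n. \tag{3.8}$$
Insert (3.7) into (3.2), and use $-\nu X_n^2\le-\nu Y_n+\nu Z_n$. For some negligible sequence $\{\Xi_n\}$,
$$Y_{n+1}\le(1-\nu\epsilon_n)Y_n-\eta U_n+\epsilon_n\big(-\nu X_n^2+2\langle Gq,q-x_n\rangle+\Xi_n\big). \tag{3.9}$$

Take $\delta=\nu/2$. Eventually $\epsilon_nC_\delta\le\eta$ and $\nu\epsilon_n\le1$, and the function $X\mapsto-\nu X^2/2+2\|Gq\|X$ is bounded above. Thus $Y_{n+1}\le(1-\nu\epsilon_n)Y_n+C\epsilon_n$ for large $n$. It follows that $\{Y_n\}$ is bounded above, and (3.8) shows that $\{X_n\}$ is bounded.

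*Step 4.* We claim that $x_n\to q$.

For each $\delta>0$ there is $\rho_*>0$ such that $\rho_n<\rho_*$ implies $\langle Gq,q-x_n\rangle\le\delta$. Otherwise, boundedness and Lemma 2.3 would give a point $z\in\Theta$ with $\langle Gq,q-z\rangle\ge\delta$, contrary to (1.5). Using boundedness again, we find $C'_\delta$ such that
$$\langle Gq,q-x_n\rangle\le\delta+C'_\delta\rho_n^2\quad\text{for all }n.$$
Hence $\langle Gq,q-x_n\rangle$ is negligible. For every $\delta\in(0,\nu)$, inequality (3.9) now gives
$$Y_{n+1}\le(1-\nu\epsilon_n)Y_n+\delta\epsilon_n\quad\text{for all large }n.$$
Since $\sum\epsilon_n=\infty$, we have $\limsup Y_n\le\delta/\nu$. Letting $\delta\to0$ and using (3.8), we conclude that $X_n\to0$. □

The next theorem shows that (D1) is exactly the range in which Bruck's identity survives for these systems.

**Theorem 3.2.** *Fix the types, normalized steps, and weights. The identity $F(Q)=\Theta$ holds for every system in every real Hilbert space if and only if (D1) holds. If (D1) fails, then a single system in $\mathbb R^2$ violates both conclusions of Theorem 3.1 for every $\theta\in(0,1)$.*

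*Proof.* Assume (D1). Let $Qx=x$, $p\in\Theta$, and $d_j=x-T_jx$. Then $\sum\alpha_jd_j=0$, so $\Omega(d_1,\dots,d_m)\ge0$ and $\sum\alpha_j\langle d_j,x-p\rangle=0$. Summing (2.2) with $x'=p$, we see that its three nonnegative terms vanish for every $j$. Thus $b_j=t_jd_j/2$ and $\langle b_j,x-p\rangle=\|b_j\|^2/t_j$, which gives
$$\langle d_j,x-p\rangle=\tfrac12\|d_j\|^2.$$
Summing once more shows that every $d_j$ is zero. Hence $x\in\Theta$. The inclusion $\Theta\subseteq F(Q)$ is clear.

Now suppose that $\sum\alpha_js_j=0$ and $\Omega(s)<0$. Put $\sigma_j=c_js_j^2-\Omega(s)$. Then $\sigma_j>c_js_j^2$ and $\sum\alpha_j\sigma_j=0$. With a common small $\delta$, Lemma 2.6 gives a system with $0\in\Theta$ and
$$Q(1)=\sum_j\alpha_j\big(1-\delta^2\sigma_j-\mathrm i\delta s_j\big)=1.$$
Some $s_j$ is nonzero, so $1\notin\Theta$. Take $A=I$, $\gamma=1$, $f\equiv1$, and $x_1=1$. Then $x_n=1$ for all $n$, whatever $\theta$ and $\{\epsilon_n\}$ are. □

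**Theorem 3.3.** *Fix the types, normalized steps, weights, and $\theta\in(0,1)$.*

(i) *Suppose that (D2) fails, or that (D2) holds and $\theta\overline\tau>2$. Then there is a system in $\mathbb R^2$ for which (1.3), with $f=0$, $A=\theta I$, and $x_1\ne0$, gives $\|x_n\|\to\infty$ for every null sequence $\{\epsilon_n\}\subset[0,1)$.*

(ii) *Suppose that no mapping has type (R) and that $\theta\overline\tau=2$. Then there is a system in $\mathbb R$ for which conclusion (b) of Theorem 3.1 fails, and conclusion (a) fails for some admissible data.*

*Proof.* (i) We take $T_j$ to be multiplication by $y_j=1-\delta^2\sigma_j-\mathrm i\delta s_j$, with $\delta$ small. For types (N) and (R), Lemma 2.6 permits this if $\sigma_j>c_js_j^2$. For type (P), it is permitted if $\sigma_j>s_j^2/t_j$: take $g=0$ and $\lambda_jB_ju=(1-y_j)u$.

Then $0\in\Theta$, and $Q$ is multiplication by $\zeta=\sum\alpha_jy_j$. With $\overline s=\sum\alpha_js_j$ and $\overline\sigma=\sum\alpha_j\sigma_j$,
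$$|1-\theta+\theta\zeta|^2=1+\theta\delta^2\big(\theta\overline s^{\,2}-2\overline\sigma\big)+O(\delta^4). \tag{3.10}$$
If $t_k\ge4$ for an index $k$ of type (R), choose $s_k=1$, $s_j=0$ for $j\ne k$, and $\sigma_j=\varepsilon$ for all $j$. If (D2) holds and $\theta\overline\tau>2$, choose $s_j=\tau_j$ and $\sigma_j=\tau_j+\varepsilon$.

In both cases, $\overline s\ne0$ and $\theta\overline s^{\,2}>2\overline\sigma$ for small $\varepsilon>0$. So, for small $\delta$, the number $\zeta$ is not real and $|1-\theta+\theta\zeta|>1$. The iteration is
$$x_{n+1}=\big(1-\theta+\theta(1-\epsilon_n)\zeta\big)x_n.$$
Its factors are nonzero, and their moduli tend to a limit greater than $1$.

(ii) Let $T_jx=(1-t_j)x$, so that $\Theta=\{0\}$. With $A=\theta I$ and $\gamma f\equiv1$, the iteration is
$$x_{n+1}+x_n=\epsilon_n\big(1+(2-\theta)x_n\big). \tag{3.11}$$
For $\epsilon_n=0$ and $x_1\ne0$, it does not converge.

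For (a) we use oscillating parameters, in the spirit of Suzuki [19]. Let $\epsilon_n=1/(n+1)$ for odd $n$ and $\epsilon_n=2^{-n}$ for even $n$. Suppose that $x_n\to0$. Multiply (3.11) by $(-1)^{n+1}$ and sum. The left side telescopes and remains bounded, while the right side tends to $+\infty$. This is a contradiction. □

**Remark 3.4.** Suppose that all $t_j<4$ and that the second inequality in (1.6) is strictly reversed. Lemma 2.6, with $s_j=1/c_j$ and $\sigma_j=1/c_j+\varepsilon$, and the expansion (3.10) give a system with $0\in\Theta$ and $|1-\theta+\theta Q(1)|>1$. So the relaxed mapping in Theorem 3.1 need not even be quasi-nonexpansive, and no sharper averagedness constant could prove that theorem.

Combining the three theorems gives a complete answer for mixed variational inequalities and nonexpansive mappings.

**Corollary 3.5.** *Fix weights, $\theta\in(0,1)$, and types (N) or (P) with normalized steps $t_j\ge2$. The following are equivalent:*

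(i) *conclusion (a) of Theorem 3.1 holds for all such systems and all admissible data;*

(ii) *conclusion (b) holds for all such systems;*

(iii) *(D1) holds and $\theta\sum\alpha_jt_j<2$.*

The counterexample in Theorem 3.2 uses a separate line for each projection, whereas the mappings (1.4) share one set $E$. The next example places it in that setting.

**Example 3.6.** Suppose that exactly two indices $k,l$ have type (P). Let $s$ violate (D1), with $s_l<0<s_k$ and $s_l<s_j<s_k$ for all other $j$. Choose $\sigma_j$ as in Theorem 3.2, and let $y_j,\xi_j,b_j$ be given by (2.11) and (2.12). Let $E$ be the convex cone generated by $y_k$ and $y_l$. Since $\arg y_j=-\delta s_j+O(\delta^3)$, this cone contains $1$ and every $y_j$ when $\delta$ is small.

The outward normal directions at $y_k$ and $y_l$ are $-\mathrm iy_k$ and $\mathrm iy_l$. Because $t_k,t_l\ge2$, we have $\xi_k\le0\le\xi_l$. Therefore
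$$P_E(1-b_j)=P_E(y_j+\mathrm i\xi_jy_j)=y_j,\qquad j=k,l.$$
Keep the forward mappings of Lemma 2.6, and use $P_E$ in both projections. For type (N), use $u\mapsto P_E(y_ju)$. For type (R), restrict (2.13) to $E$; then $z=y_j$ still solves (2.1) with $x=1-b_j$.

Thus $T_j(1)=y_j$ and $T_j(0)=0$ for all $j$. With $A=I$, $\gamma=1$, $f\equiv1$, and $x_1=1$, the iterates remain at $1\in E\setminus\Theta$.

**Corollary 3.7.** *Consider the scheme (1.3)–(1.4) of Kumam and Jaiboon, with $\Theta\ne\emptyset$, bifunctions as in Lemma 2.1, and $t_2,t_3\ge2$.*

(i) *For admissible data, the iterates converge strongly to the solution of (1.5) if (D1) holds, $t_4,t_5<4$, and*
$$\theta\Big(2\alpha_1+\alpha_2t_2+\alpha_3t_3+\frac{4\alpha_4}{4-t_4}+\frac{4\alpha_5}{4-t_5}\Big)<2. \tag{3.12}$$

(ii) *This conclusion fails for some mappings of the form (1.4) in $\mathbb R^2$ in each of the following cases:*

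- *$\max\{t_4,t_5\}\ge4$;*
- *$t_4,t_5<4$ and the left side of (3.12) exceeds $2$;*
- *(D1) fails and $\max\{t_4,t_5\}\le\min\{t_2,t_3\}$.*

*Proof.* Part (i) is a case of Theorem 3.1. The first two cases of (ii) follow from Theorem 3.3(i), whose examples have the form (1.4) with $E=\mathbb C$, $\varphi=0$, and $S=T_1$ nonexpansive.

In the third case, we may assume that $t_4,t_5<4$ and $t_2\ge t_3$. Then $t_2>4$. If $t_3\ge4$, take $s_2=1/\alpha_2$, $s_3=-1/\alpha_3$, and the other entries zero. If $t_3<4$, take the vector (2.3) with $k=2$. It satisfies $s_3\le s_j<0<s_2$ for $j=1,4,5$, because $c_3\le c_j$. Decrease $s_3$ slightly and increase $s_2$ to stay on the hyperplane; the inequality $\Omega(s)<0$ persists. In both cases Example 3.6 applies. □

The extra condition in the third case is automatic when the equilibrium steps stay in the range $t_4,t_5<2$ of [1]. For instance, take equal weights and $t_4=t_5=1$. Both projection steps can then be raised to $t_2=t_3=4$, twice the bound in [1], for every $\theta<15/19$. No $\theta$ guarantees convergence when $t_2=t_3>4$.

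We close with the convex feasibility problem of finding a common solution of $m$ variational inequalities over one set.

**Theorem 3.8.** *Let $T_j=P_E(I-\lambda_jB_j)$, with fixed weights, normalized steps $t_j\ge2$, and $\theta\in(0,1)$. Conclusion (a) of Theorem 3.1 holds for all $H$, $E$, and $B_j$ with a common solution, and for all admissible data,*

(i) *when $m=1$, if and only if $\theta t_1<2$;*

(ii) *when $m=2$, if and only if*
$$\theta(\alpha_1t_1+\alpha_2t_2)<2\qquad\text{and}\qquad\alpha_2t_1+\alpha_1t_2\le4;$$

(iii) *when $m\ge2$ and all $t_j$ equal $t$, if and only if $\theta t<2$ and $t\le4$.*

*The same criteria hold for conclusion (b).*

*Proof.* For $m=1$, condition (D1) is automatic. For $m=2$, the hyperplane is spanned by $s=(\alpha_2,-\alpha_1)$, and
$$4\,\Omega(s)=\alpha_1\alpha_2(4-\alpha_2t_1-\alpha_1t_2).$$
In case (iii), (D1) means $t\le4$. Sufficiency therefore follows from Theorem 3.1.

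The bound on $\theta$ is necessary by Theorem 3.3, whose examples have $E=H$. The second condition in (ii) is necessary by Example 3.6. In (iii) with $t>4$, apply that example to the first two mappings, with their weights normalized to sum to $1$, and take $B_j=0$ for $j\ge3$. The point $1\notin\Theta$ is again stationary. □
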